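# Peer Prediction with Skipped Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a crowdsourcing platform can pass over a question after forming an opinion about it, and skipped questions are often discarded before scoring. We ask which detail-free peer prediction mechanisms remain truthful when agents skip strategically. None that reads a bounded number of reports can do so and still reward effort. We give a simple sequential mechanism, *parity agreement*, in which truthful reporting is dominant against any mixture of skipping and lying. We then determine exactly where strict incentives are possible. If the number of reports read must have an exponential tail, the condition on the signal distribution is full rank. If it must have finite mean, the condition is full nonnegative rank. If it need only be finite, the condition is the convex independence of Crémer and McLean.

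## 1 Introduction

Peer prediction rewards unverifiable reports by comparing them with the reports of others. Mandal et al. (2016) adapt it to a maps platform, where users answer several types of questions about places. Their correlated agreement-heterogeneous (CAH) mechanism scores pairs of answers, and their data are counts of such pairs. Users may answer "yes," "no" or "not sure," and a footnote explains that the last response is dropped.

Dropping it gives agents a new strategy. An agent can look at her signal and then decide whether the task will count. Lying cannot increase the mutual information between two agents' reports, but skipping can. An agent who hides most of her common answers appears better informed, and the platform pays extra for a biased sample.

We ask whether a mechanism that does not know the signal distributions can remove this gain and still reward information. It can, provided that it decides adaptively when to stop reading reports. Our main result, Theorem 1, considers four requirements on the stopping time. For each, it identifies the distributions at which informed truthfulness and strong truthfulness are attainable, and a single mechanism attains them at all of those distributions. Agents may use a different strategy on each type of task.

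### 1.1 Related Work

Multi-task peer prediction begins with Dasgupta and Ghosh (2013) and the correlated agreement mechanism of Shnayder et al. (2016). Kong and Schoenebeck (2019) derive truthfulness from the data processing inequality. The determinant mutual information (DMI) mechanism of Kong (2020) is detail-free and dominantly truthful with $2n$ tasks and $n$ signals. Parity agreement can be viewed as DMI conditioned on a nonzero payment, although this conditioning calls for a different proof.

Kong (2026) shows that mechanisms with a fixed number of tasks give no incentive at singular distributions. Aznag et al. (2026) show that a random number of tasks avoids this limit: they estimate a strict mutual information with at most three samples in expectation. In all of these models every task is answered. With skipping, a fixed number of tasks gives no incentive anywhere, and a finite expected number gives none below full nonnegative rank. Two steps of our impossibility proof, a first-order condition at a duplicated signal and continuation from a patch of singular matrices, parallel Kong (2026).

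The closest work on withholding is Section 5.3 of *Governing AI Agent Swarms* (2026). It compares experimentally the gain from withholding when scores average over all assignments and when they average over valid pairs only. If the mechanism can count the tasks offered, there is an easy remedy, which is to run DMI with skipped tasks contributing zero. We study the case where it cannot, as when users choose which places to review. We know of no earlier truthful detail-free mechanism for this case.

Several of our tools are borrowed. For two signals, parity agreement is based on the coefficient of association of Yule (1900). Maximizing a measure over local filters is familiar from key distillation (Jones and Masanes 2008). Paying an exact function of an unknown distribution is a Bernoulli factory problem (Keane and O'Brien 1994). Nacu and Peres (2005) relate running time to smoothness in that setting, and the analyticity argument below is theirs. We also use randomized truncation of a series (Rhee and Glynn 2015). Robertson (2026) uses waiting times to pay logarithmic scores.

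## 2 Multi-Task Peer Prediction with Skipping

There are two agents, $n\ge2$ signals and $t$ types of tasks. Each type $k$ has an unlimited supply of independent tasks, on which the agents' signals have joint distribution $P_k$. A *prior* is a tuple $(P_1,\dots,P_t)$ of symmetric probability matrices that are *positive*, meaning that every entry is positive.

Write $\mathbb I$ for the identity matrix, $J$ for the all-ones matrix, $\|A\|_1=\sum_{ij}|A_{ij}|$, and $[A]=A/\|A\|_1$.

A strategy $F=(F_k)$ for agent 1 gives the probability $F_k(r,i)$ of reporting $r$ after seeing signal $i$ on a task of type $k$. With the remaining probability she skips the task. The rule is applied independently to each task. Agent 2 has a strategy $G=(G_k)$. The mechanism sees only the tasks that both agents answer, so the pairs of type $k$ are independent draws from

$$[F_kP_kG_k^\top].$$

Scalar factors do not affect this distribution, so we allow $F_k$ and $G_k$ to be any nonzero nonnegative matrices. The truthful strategy is $\mathbb I$ on every type.

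A *mechanism* is a randomized procedure that does not know the prior. It reads pairs one at a time, from types of its choosing, and may stop and pay an amount in $[0,1]$. It pays nothing if it never stops. Let $\tau$ be the number of pairs read and $E(F,G)$ the expected payment. Our mechanisms pay both agents equally. Our impossibility results apply to either agent's payment separately.

**Definition 2.1 (Skip-Proof).** A mechanism is *skip-proof* if, at every prior, it stops almost surely under truthful reporting and $E(\mathbb I,\mathbb I)\ge E(F,G)$ for all $F,G$. It is *dominantly skip-proof* if also $E(F,G)\le\min\{E(\mathbb I,G),E(F,\mathbb I)\}$.

**Definition 2.2 (Informed and Strong Truthfulness).** A skip-proof mechanism is *informed truthful* at a prior if $E(F,G)=E(\mathbb I,\mathbb I)$ implies that every $F_k$ and $G_k$ has rank at least two. It is *strongly truthful* at the prior if this equality implies that every $F_k$ and $G_k$ is *monomial*, that is, a permutation matrix times a positive diagonal matrix.

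Every strategy available without effort has rank one, so informed truthfulness rewards effort on every type.

### 2.1 Filters

A *filter* is a positive diagonal strategy: the agent skips selectively but never lies. Definition 2.2 has to allow ties with filters. A common filter $D$ turns $P$ into $[DPD]$, and $D^{-1}$ turns it back, so a skip-proof mechanism pays the same at both priors. Existing mechanisms pay strictly more for some filters.

**Example 1 (CAH and DMI reward skipping).** Suppose that all tasks have distribution $P$ below. CAH then uses the identity score matrix. If its bonus and penalty tasks are drawn from the answered tasks, its expected score at report distribution $Q$ is $2\det Q$. Skipping four fifths of the "yes" signals gives $Q_1$ when agent 1 does it, and $Q_2$ when both do:

$$P=\frac1{114}\begin{pmatrix}100&5\\5&4\end{pmatrix},\qquad Q_1=\frac1{30}\begin{pmatrix}20&1\\5&4\end{pmatrix},\qquad Q_2=\frac1{10}\begin{pmatrix}4&1\\1&4\end{pmatrix}.$$

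The expected scores are about $0.058$, $0.167$ and $0.3$. DMI pays in proportion to $(\det Q)^2$, so the joint deviation multiplies its payment by about 27.

### 2.2 The Characterization

The *nonnegative rank* $\operatorname{rk}_+P$ is the least $r$ such that $P=AB^\top$ for nonnegative $n\times r$ matrices $A,B$. It is the least number of hidden states given which the two signals are independent. The set $\{P\ge 0:\operatorname{rk}_+P<n\}$ is closed, because the factors can be normalized to be bounded.

Call $P$ *convexly independent* if no row is a nonnegative combination of the other rows. Equivalently, no posterior about the peer's signal is a mixture of the other posteriors (Crémer and McLean 1988).

**Theorem 1.** *Fix a row of the table, and consider the skip-proof mechanisms that meet its requirement under truthful reporting at every prior. One of them is informed truthful, or strongly truthful, at a given prior if and only if every $P_k$ satisfies the listed condition.*

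| Requirement on $\tau$ | Informed truthful | Strongly truthful |
|---|---|---|
| bounded | never | never |
| exponential tail | $\operatorname{rank}P_k=n$ | $\operatorname{rank}P_k=n$ |
| finite mean | $\operatorname{rk}_+P_k=n$ | $\operatorname{rk}_+P_k=n$ |
| almost surely finite | $\operatorname{rank}P_k\ge2$ | $P_k$ convexly independent |

*In each of the last three rows, one dominantly skip-proof mechanism attains both properties at all of the listed priors.*

The mean and the tail constants may depend on the prior. Section 3 proves sufficiency (Theorems 3, 5 and 6), and Section 4 proves necessity (Theorems 7 and 8).

**Example 2 (The conditions differ).** The matrix

$$B=\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix}$$

has rank 3 and nonnegative rank 4 (see Cohen and Rothblum 1993). For every $c>0$, the posteriors of $[B+cJ]$ are the vertices of a square, so this matrix is singular and convexly independent. For small $c$ its nonnegative rank is 4, by closedness. For large $c$ the square fits in a triangle inside the simplex, and the nonnegative rank is 3.

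## 3 The Parity Agreement (PA) Mechanism

The idea is to score only those groups of tasks in which each agent uses each answer exactly once. A filter changes the probability of all such groups by the same factor.

> **Algorithm 1: PA mechanism**
>
> 1. Choose a type $b$ uniformly at random, and read its pairs in blocks of $n$.
> 2. Call a block *full* if its set of pairs is $\{(i,\pi(i)):1\le i\le n\}$ for a permutation $\pi$.
> 3. Stop at the second full block. Pay 1 if the two permutations have the same parity, and 0 otherwise.

For a nonnegative matrix $Q$, let $\operatorname{per}Q=\sum_\pi\prod_iQ_{i\pi(i)}$ and

$$\kappa(Q)=\frac{|\det Q|}{\operatorname{per}Q}\in[0,1],$$

with $\kappa(Q)=0$ if the permanent vanishes.

At report distribution $Q$, a block is full with permutation $\pi$ with probability $n!\prod_iQ_{i\pi(i)}$. The expected sign of a full block is therefore $\det Q/\operatorname{per}Q$. So PA pays $\frac12(1+\kappa(Q)^2)$ in expectation if $\operatorname{per}Q>0$, and zero otherwise. All three matrices in Example 1 have $\kappa=15/17$.

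**Lemma 2.** *For nonnegative $F$ and $Q$, we have $\kappa(FQ)\le\kappa(Q)$. The inequality is strict if $Q$ is positive and nonsingular and $F$ is not monomial.*

*Proof.* If either matrix is singular then $\kappa(FQ)=0$ and both claims hold. Otherwise, expand over all maps $\phi$ from $\{1,\dots,n\}$ to itself:

$$\operatorname{per}(FQ)=\sum_\phi\Big(\prod_iF_{i\phi(i)}\Big)\sum_\pi\prod_iQ_{\phi(i)\pi(i)}.$$

Keeping only the bijections gives the classical inequality $\operatorname{per}(FQ)\ge\operatorname{per}F\operatorname{per}Q$. Hence $\kappa(FQ)\le\kappa(F)\kappa(Q)\le\kappa(Q)$.

A nonsingular $F$ is positive along some bijection $\phi$. If $F$ is not monomial, it has a further positive entry $F_{ij}$. Redefining $\phi(i)=j$ gives a discarded term, which is positive when $Q$ is positive. ∎

### 3.1 Strong Truthfulness

**Theorem 3.** *PA is dominantly skip-proof, and $\tau$ has an exponential tail at every prior. PA is strongly truthful whenever every $P_k$ is nonsingular.*

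*Proof.* Condition on the chosen type, and drop its index. Under truthful reporting, blocks are independently full with probability $n!\operatorname{per}P>0$. This gives the exponential tail.

If $F$ or $G$ has a zero row, no block is full and the payment is zero, while truthful reporting earns at least $1/2$. Otherwise $FPG^\top$ is positive. Lemma 2 and its transpose give

$$\kappa(FPG^\top)\le\kappa(FP)\le\kappa(P),\qquad \kappa(FPG^\top)\le\kappa(PG^\top)\le\kappa(P).$$

If $P$ is nonsingular, equality throughout forces $F$ and $G$ to be monomial. Finally, average over types. ∎

### 3.2 Combining Skip-Proofness with Estimation

To reach singular priors we need other payment functions. Call a bounded function $g\ge0$ on positive matrices *monotone* if

$$g(FQG^\top)\le g(Q)$$

for all nonnegative $F,G$ without zero rows. A monotone function is invariant under scalar multiplication. Write $\tilde g(x)=g(e^x)$, where exponentials and logarithms of matrices are taken entrywise.

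**Lemma 4.** *Let $g$ be monotone and not identically zero, with $\tilde g$ Lipschitz. There are a constant $\alpha>0$ and a single-type mechanism with the following properties.*

1. *At a positive report distribution $Q$, it stops almost surely and pays $\frac12+\alpha g(Q)$ in expectation. At any other $Q$ it never stops.*
2. *If $\tilde g$ has bounded derivatives of every order, then all moments of $\tau$ are finite at every positive $Q$.*

*Proof.* See Appendix A.1. ∎

Running this mechanism on a uniformly random type gives the *clock mechanism* for $g$. It is dominantly skip-proof, by the argument for Theorem 3. What remains is to choose a $g$ that decreases strictly.

**Theorem 5.** *There is a clock mechanism for which all moments of $\tau$ are finite at every prior, and which is strongly truthful whenever every $P_k$ has nonnegative rank $n$.*

*Proof.* See Appendix A.2. ∎

The proof takes an information measure that vanishes below full nonnegative rank and maximizes it over filters. The maximum need not be smooth, and smoothing can destroy monotonicity. We show that the smoothing error and the information loss both scale with the amount by which a strategy mixes signals, and that the loss is larger.

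**Theorem 6.** *There is a clock mechanism that is informed truthful whenever every $P_k$ has rank at least two, and strongly truthful whenever every $P_k$ is convexly independent.*

*Proof.* See Appendix A.3. ∎

A clock mechanism stops once every possible pair of answers has appeared a prescribed number of times. So a filter, which leaves the expected payment unchanged, can only increase the number of tasks that the agents inspect before being paid.

## 4 Limits of Skip-Proof Mechanisms

Our mechanisms never settle with agents who always give the same answer. This is unavoidable, even for approximate truthfulness and even if agents must use one strategy on all types.

**Theorem 7.** *Suppose that a mechanism stops almost surely when every report is 1, as it does if $\tau$ is bounded. Suppose also that no joint deviation gains more than $\delta\ge0$ at any prior. Then at every prior, truthful reporting earns at most $\delta$ more than both agents always reporting 1.*

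*Proof.* Let $V(P)$ be the truthful payment at prior $P$, and $V_1$ the payment when every report is 1. Put $D_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ and $P^\varepsilon_k=[D_\varepsilon P_kD_\varepsilon]$. At prior $P^\varepsilon$, the common filter $D_\varepsilon^{-1}$ produces report distributions $P$. Hence $V(P)\le V(P^\varepsilon)+\delta$.

For each $N$, the probability under $P^\varepsilon$ that the first $N$ pairs of every type are all $(1,1)$ tends to one as $\varepsilon\to0$. The mechanism stops almost surely on constant reports and its payments are bounded, so $V(P^\varepsilon)\to V_1$. ∎

**Theorem 8.** *Fix a skip-proof mechanism, a prior and a type $k$. In each case below, the stated deviation on type $k$ earns the truthful payment.*

1. *$\tau$ has finite mean at every prior and $\operatorname{rk}_+P_k<n$: both agents report uniformly at random.*
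2. *$\tau$ has an exponential tail at every prior and $P_k$ is singular: both agents report uniformly at random.*
3. *$P_k$ has rank one: agent 1 uses a suitable rank-one strategy.*
4. *$P_k$ is not convexly independent: agent 1 uses a suitable non-monomial strategy.*

*Proof.* See Appendix A.4. ∎

### 4.1 One-Sided Skipping

A platform might detect skipping by examining tasks that only one agent answered. This is not possible when agent 1 chooses which tasks enter the system and agent 2 must answer them. The limits persist in that setting, even for unilateral incentives, once the two roles may have different signal distributions.

**Proposition 9.** *Let priors range over all positive matrices, symmetric or not. Suppose that at every prior the mechanism stops almost surely and truthful reporting is a best response for agent 1 to a truthful peer. Then uniform random reporting on type $k$ is also a best response in each of these cases: $\tau$ is bounded; $\tau$ always has an exponential tail and $P_k$ is singular; $\tau$ always has finite mean and $\operatorname{rk}_+P_k<n$.*

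*Proof.* See Appendix A.5. ∎

## 5 Conclusions

Discarding "not sure" changes what peer prediction can achieve. Mechanisms with a fixed number of reports lose their guarantees. Sequential mechanisms recover them, on a set of priors determined by how quickly they must stop.

PA is simple to run, but it reads $2n/(n!\operatorname{per}P_b)$ pairs on average, so it suits questions with few answers. The clock mechanisms are existence results, and we make no claim about their computational cost or the size of their incentives. Our analysis also assumes that agents treat tasks independently. Quantitative versions of Theorems 5 and 6, and strategies that depend on earlier signals, remain open.

## Appendix

### A.1 Proof of Lemma 4

The mechanism stamps successive pairs with the arrival times of its own rate-one Poisson process. The arrivals of the cells $(i,j)$ then form independent Poisson processes with rates $Q_{ij}$. Let $\xi_{ij,1},\xi_{ij,2},\dots$ be the waiting times between arrivals in cell $(i,j)$, starting from time zero. With $\gamma$ denoting Euler's constant, put

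$$X^{(\ell)}_{ij}=-\gamma-16^{-\ell}\sum_{m=1}^{16^\ell}\log\xi_{ij,m}.$$

The negative logarithm of a standard exponential variable has mean $\gamma$ and variance $\pi^2/6$. Hence $X^{(\ell)}=\log Q+Z^{(\ell)}$, where the law of $Z^{(\ell)}$ does not depend on $Q$ and $\mathbf E\|Z^{(\ell)}\|_2\le2n\,4^{-\ell}$ in the entrywise Euclidean norm.

Define

$$A_\ell\varphi(x)=\mathbf E\,\varphi(x+Z^{(\ell)}),\qquad g_0=\tilde g,\qquad g_{\ell+1}=(1-A_\ell)g_\ell,\qquad m_\ell=\sup|g_\ell|.$$

The operators $1-A_\ell$ commute and have norm at most 2 on bounded functions. For $\ell\ge s$, apply the factors with indices $\ell-s,\dots,\ell-1$ to $\tilde g$ first. Up to sign, the result is the expectation of an $s$-fold finite difference of $\tilde g$ along independent increments $Z^{(\ell-s)},\dots,Z^{(\ell-1)}$. That difference is at most a constant times the product of the norms of the increments. This holds for $s=1$ when $\tilde g$ is Lipschitz, and for every $s$ under the hypothesis of part 2. For these $s$,

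$$m_\ell=O(2^\ell4^{-s\ell}).\tag{1}$$

In particular $M=\sum_\ell m_\ell$ is finite and positive. Since $A_\ell g_\ell=g_\ell-g_{\ell+1}$, we have $\sum_\ell A_\ell g_\ell=\tilde g$.

> **Algorithm 2: clock mechanism on one type**
>
> 1. Draw $\ell\ge0$ with probability $m_\ell/M$.
> 2. Read pairs until every cell has appeared $16^\ell$ times.
> 3. Pay $\frac12+g_\ell(X^{(\ell)})/(2m_\ell)$.

The payment lies in $[0,1]$. At a positive $Q$ the mechanism stops almost surely and pays $\frac12+g(Q)/(2M)$ in expectation. If $Q$ has a zero entry, it never stops.

Given $\ell$, the time $\tau$ is at most a sum of $n^216^\ell$ geometric variables whose parameters are entries of $Q$. By Minkowski's inequality its $p$-th moment is $O(16^{p\ell})$. Taking $s=2p+1$ in (1) gives $\mathbf E\tau^p<\infty$. ∎

### A.2 Proof of Theorem 5

**Step 1: an information measure.** For a positive matrix $Q$ with row sums $a_i$ and column sums $b_j$, define

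$$\chi(Q)=\sum_{ij}\frac{Q_{ij}^2}{a_ib_j},\qquad \eta(Q)=\inf_{R\ge0,\ \operatorname{rk}_+R<n}\|Q-R\|_1,\qquad \Phi(Q)=\eta(Q)\chi(Q).$$

We have $1\le\chi\le n$. The function $\eta$ is 1-Lipschitz, and it is positive exactly when $\operatorname{rk}_+Q=n$. Zeroing a row or a column shows that $\eta\le\min(a_i,b_j)$ for all $i,j$. Differentiation gives $|\partial\chi/\partial Q_{ij}|\le2/\min(a_i,b_j)$. So $\Phi$ is $(n+2)$-Lipschitz in $\|\cdot\|_1$.

Let $S$ be column-stochastic with no zero row. Define its *overlap* $u$ to be the maximum, over rows, of the second-largest entry in the row. We claim that for every positive probability matrix $Q$,

$$\Phi(Q)-\Phi(SQ)\ge u\,\Phi(Q)^4/n^5.\tag{2}$$

Write $\eta=\eta(Q)$. Let $x_i$ be row $i$ of $Q$ divided by $a_i$. Put $w_{ri}=S_{ri}a_i$ and $\|x\|^2=\sum_jx_j^2/b_j$. The variance identity gives

$$\chi(Q)-\chi(SQ)=\sum_r\frac{\sum_{i<i'}w_{ri}w_{ri'}\|x_i-x_{i'}\|^2}{\sum_iw_{ri}}.$$

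Replacing row $i$ by $a_ix_{i'}$ gives a matrix of nonnegative rank below $n$. With Cauchy–Schwarz, this shows $\|x_i-x_{i'}\|\ge\|x_i-x_{i'}\|_1\ge\eta$.

In a row $r$ that attains the overlap, the second-largest weight is at least $u\eta$, and the largest is at least $\frac1n\sum_iw_{ri}$. So $\chi(Q)-\chi(SQ)\ge u\eta^3/n$. Also $\eta(SQ)\le\eta$, because $S$ increases neither $\|\cdot\|_1$ nor nonnegative rank. Thus $\Phi(Q)-\Phi(SQ)\ge u\eta^4/n$, and (2) follows from $\eta\ge\Phi(Q)/n$.

**Step 2: perturbation.** Call a nonnegative matrix $S$ *aligned* if the identity maximizes $\prod_rS_{r\pi(r)}$ over permutations $\pi$. For an aligned $S$ as in Step 1, we claim

$$\sigma:=\max_i(1-S_{ii})\le2n^2u.\tag{3}$$

We may assume $u<1/(2n^2)$. In each column choose an entry of size at least $1/n>u$. No two chosen entries share a row, so they form a permutation, and every other entry is at most $u$. Each chosen entry is then at least $1-nu$, and their product exceeds $1/2$. Every other permutation has product at most $u$. So the chosen entries are the diagonal, which proves (3).

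Let $\circ$ denote the entrywise product. For a matrix $Z$ with entries in $[-\delta,\delta]$, where $\delta\le1/4$, write $Q_Z=[Q\circ e^Z]$. With $N=S-\mathbb I$ and $\Theta=e^Z-J$,

$$(SQ)\circ e^Z-S(Q\circ e^Z)=(NQ)\circ\Theta-N(Q\circ\Theta).$$

Since $\|NX\|_1\le2\sigma\|X\|_1$ and $|\Theta_{ij}|\le2\delta$, this difference has norm at most $8\sigma\delta$. Now use $\|[X]-[Y]\|_1\le2\|X-Y\|_1/\|Y\|_1$ with $Y=S(Q\circ e^Z)$, whose norm is at least $1/2$. We obtain $\|(SQ)_Z-SQ_Z\|_1\le32\sigma\delta$. With $C=64n^2(n+2)$, the Lipschitz bound, (2) and (3) give

$$\Phi((SQ)_Z)\le\Phi(Q_Z)-u\big(\Phi(Q_Z)^4/n^5-C\delta\big).$$

For $0<\lambda\le1$, set $\delta=\lambda^4/(Cn^5)$. If $\Phi(Q_Z)\ge\lambda$, the right side is at most $\Phi(Q_Z)$. Otherwise it is at most $2\lambda$. Hence, for aligned $S$,

$$\Phi((SQ)_Z)\le\max\{2\lambda,\Phi(Q_Z)\}.\tag{4}$$

**Step 3: smooth monotone functions.** With $D,D'$ ranging over filters, define

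$$h(Q)=\sup_{D,D'}\Phi([DQD']),\qquad g_\lambda(Q)=\mathbf E\max\{2\lambda,h(Q\circ e^Z)\}.$$

Here the entries of $Z$ are independent, with a common $C^\infty$ density supported in $[-\delta,\delta]$.

The function $h$ is bounded. It is uniformly continuous in $\log Q$, because $\|[X\circ e^Z]-[X]\|_1\le e^{2\max|Z_{ij}|}-1$ for every positive $X$. So $g_\lambda\to h$ as $\lambda\to0$. As a convolution, $\tilde g_\lambda$ has bounded derivatives of every order. Also, $g_\lambda$ is invariant under row permutations and transposition.

We show that $g_\lambda(FQ)\le g_\lambda(Q)$. By continuity we may take $F$ positive, and by permuting its rows we may take it aligned. Given filters $D,D'$, write $DF=S\hat D$ with $S$ column-stochastic and $\hat D$ a filter. Diagonal scaling multiplies all permutation products by the same factor, so $S$ is aligned. Putting $Q'=[\hat DQD']$, we have

$$[D((FQ)\circ e^Z)D']=(SQ')_Z,\qquad Q'_Z=[\hat D(Q\circ e^Z)D'].$$

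By (4), $h((FQ)\circ e^Z)\le\max\{2\lambda,h(Q\circ e^Z)\}$. Take the maximum with $2\lambda$ and average over $Z$ to get the claim. By transposition, $g_\lambda$ is monotone.

Now let $g=\sum_{\nu\ge1}\varepsilon_\nu g_{1/\nu}$, choosing $\varepsilon_\nu>0$ so that all derivatives of $\varepsilon_\nu\tilde g_{1/\nu}$ of orders $0,\dots,\nu$ are bounded by $2^{-\nu}$. Then $g$ is monotone and part 2 of Lemma 4 applies.

**Step 4: strictness.** Let $\operatorname{rk}_+P=n$, so that $h(P)>0$. Strategies with a zero row earn zero, so suppose that $F,G$ have no zero row and $g(FPG^\top)=g(P)$. Then $g(FP)=g(P)$. Each $g_{1/\nu}$ is monotone, so each takes equal values at $FP$ and $P$. In the limit, $h(FP)=h(P)>0$. In particular $F$ has no zero column, since otherwise $\operatorname{rk}_+(FP)<n$ and $h(FP)=0$.

The supremum defining $h(FP)$ is attained. To see this, scale $D$ and $D'$ to have largest entry 1. If another diagonal entry tends to zero, then so does a row or column sum of $[DFPD']$, and hence so does $\Phi$.

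At a maximizer, write $DF=S\hat D$ as before and let $Q'=[\hat DPD']$. If $F$ is not monomial, some row of $F$ has two positive entries, so $S$ has positive overlap. Then (2) gives

$$h(FP)=\Phi(SQ')<\Phi(Q')\le h(P),$$

a contradiction. The same argument applies to $G$. ∎

### A.3 Proof of Theorem 6

For positive matrices let $d(A,B)=\max_{ij}|\log A_{ij}-\log B_{ij}|$. Nonnegative matrices preserve entrywise inequalities, so $d(FAG^\top,FBG^\top)\le d(A,B)$. Define

$$h_T(Q)=\inf_{F,G}d(FQG^\top,T),$$

where $F,G$ range over nonnegative matrices without zero rows. This function is 1-Lipschitz for $d$ in both $Q$ and $T$, and $h_T(FQG^\top)\ge h_T(Q)$. Take a dense sequence $(T_\nu)$ of positive matrices and set

$$g(Q)=\sum_{\nu\ge1}2^{-\nu}\exp(-h_{T_\nu}(Q)).$$

Then $g$ is monotone and $\tilde g$ is Lipschitz, so Lemma 4 applies.

Suppose that $F,G$ earn the truthful payment at $P$. Then $Q=FPG^\top$ is positive and $g(Q)=g(P)$. So $h_{T_\nu}(Q)=h_{T_\nu}(P)$ for all $\nu$, and by density $h_P(Q)=h_P(P)=0$.

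Take a minimizing sequence $(F_m,G_m)$ for $h_P(Q)$, scaled so that $\|F_m\|_1=1$. The matrices $G_m$ are bounded, because $\|F_mQG_m^\top\|_1\ge(\min Q_{ij})\|F_m\|_1\|G_m\|_1$. A limit point $(F',G')$ satisfies

$$APB^\top=P,\qquad\text{where } A=F'F,\ B=G'G.$$

So $F$ and $G$ have rank at least $\operatorname{rank}P$. This proves informed truthfulness.

Now let $P$ be convexly independent. Since $A^mP(B^m)^\top=P$ and $P$ is positive, the products $\|A^m\|_1\|B^m\|_1$ lie between two positive constants. Taking $m$-th roots shows that the spectral radii of $A$ and $B$ have product 1. Rescale $F'$ and $G'$ so that both radii equal 1. Then $\|A^m\|_1$ and $\|B^m\|_1$ are both at least 1, and so both are bounded.

The closure of $\{(A^m,B^m):m\ge1\}$ is thus a compact semigroup, and it contains an idempotent $(U,V)$. From $UPV^\top=P$ we get $UP=U^2PV^\top=P$. Row $i$ of this equation reads

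$$(1-U_{ii})P_{i\cdot}=\sum_{i'\ne i}U_{ii'}P_{i'\cdot}.$$

A nonzero right side would contradict convex independence. Hence $U=\mathbb I$.

So $A^{m_j}\to\mathbb I$ along some sequence $m_j\ge1$. Then $A$ is invertible, and $A^{-1}=\lim_jA^{m_j-1}$ is nonnegative. Therefore $F^{-1}=A^{-1}F'$ is nonnegative. A nonnegative matrix with a nonnegative inverse is monomial. Transposing gives the same conclusion for $G$. ∎

### A.4 Proof of Theorem 8

Fix the other types' distributions, with truthful reporting on those types. Let $f(Q)$ be the expected payment when the pairs of type $k$ have distribution $[Q]$. Skip-proofness gives

$$f(FPG^\top)\le f(P)\quad\text{for all positive symmetric }P.\tag{5}$$

Uniform random reporting earns $f(J)$, so $f(J)\le f(P)$.

For a probability matrix $Q$ and a finite word $w$ of pairs, let $Q^w$ be the product of the corresponding entries. There are numbers $0\le c(w)\le s(w)$, independent of $Q$, with the following properties. The mechanism stops having read exactly $w$ from type $k$ with probability $s(w)Q^w$, and

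$$f(Q)=\sum_wc(w)Q^w.\tag{6}$$

In particular, $f$ is lower semicontinuous.

**A finite mean implies differentiability.** Let $P$ be a positive probability matrix at which $\mathbf E\tau<\infty$, and let $W$ be the random word read under $P$. For a nearby probability matrix $Q$, put $L=Q^W/P^W$. By $2-2\sqrt L\le-\log L$ and Wald's identity,

$$H^2:=\sum_ws(w)\big(\sqrt{Q^w}-\sqrt{P^w}\big)^2\le2-2\,\mathbf E\sqrt L\le\mathbf E|W|\cdot\mathrm{KL}(P\|Q).$$

So $H\le K\|Q-P\|_1$ near $P$, for some constant $K$.

Write $f=f_N+r_N$, where the polynomial $f_N$ collects the words of length at most $N$. Using $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$ and Cauchy–Schwarz,

$$|r_N(Q)-r_N(P)|\le H^2+2H\sqrt{\Pr(|W|>N)}.$$

Therefore

$$\limsup_{Q\to P}\frac{|r_N(Q)-r_N(P)|}{\|Q-P\|_1}\le2K\sqrt{\Pr(|W|>N)},$$

which tends to zero as $N\to\infty$. It follows that the derivatives of $f_N$ at $P$, along the simplex, form a Cauchy sequence, and that their limit is the derivative of $f$ at $P$.

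**Part 1.** By the preceding argument, $f$ is differentiable on the open cone of positive symmetric matrices.

Let $\Pi$ be the $(n-1)\times n$ matrix that deletes the last coordinate. For $i<n$, let $C_i$ be the $n\times(n-1)$ matrix that appends a copy of coordinate $i$, so that $\Pi C_i=\mathbb I$. For a positive symmetric $R$ of order $n-1$, put $R^{(i)}=C_iRC_i^\top$.

The common strategy $C_j\Pi$ turns any $P$ with $\Pi P\Pi^\top=R$ into $R^{(j)}$. By (5), the value $\beta(R):=f(R^{(i)})$ does not depend on $i$, and

$$f(P)\ge\beta(\Pi P\Pi^\top),$$

with equality at $P=R^{(i)}$. The first-order condition there says that, for every symmetric direction $X$,

$$f'(R^{(i)})[X]=\beta'(R)[\Pi X\Pi^\top].\tag{7}$$

So $f'(R^{(i)})$ vanishes on directions supported on row and column $n$.

Swapping signals $i$ and $n$ for both agents fixes $R^{(i)}$, and by (5) it preserves $f$. Hence $f'(R^{(i)})$ also vanishes on directions supported on row and column $i$. By (7), so does $\beta'(R)$. This holds for every $i<n$, so $\beta'=0$, and $\beta$ is the constant $f(J)$.

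Now suppose $P_k=AB^\top$ with $A,B$ nonnegative of size $n\times(n-1)$. For $R=\mathbb I+\varepsilon J$ we have $ARB^\top=(A\Pi)R^{(1)}(B\Pi)^\top$. So $f(ARB^\top)\le f(J)$ by (5). Letting $\varepsilon\to0$ and using lower semicontinuity gives $f(P_k)\le f(J)$, and hence equality.

**Part 2.** If $\mathbf Ee^{\theta\tau}<\infty$ at $P$ for some $\theta>0$, then (6) converges uniformly on the complex polydisc $|Q_{ij}|\le e^\theta P_{ij}$. So $f$ is real analytic on the positive symmetric matrices.

Let $P_kv=0$ with $v\ne0$. Choose positive vectors $u_1,\dots,u_{n-1}$ that together with $v$ form a basis, and scale them up so that $u_n=\sum_{r<n}u_r-v$ is positive. The matrix $F_1$ with rows $u_1,\dots,u_n$ is positive and invertible, and $F_1^\top(1,\dots,1,-1)^\top=v$.

Put $F_y=(1-y)\mathbb I+yF_1$ for $0\le y\le1$. For $y$ near 1, the vector $(F_y^\top)^{-1}v$ has sign pattern $(+,\dots,+,-)$ and lies in the kernel of $F_yP_kF_y^\top$. The last row of this matrix is then a nonnegative combination of the others, so its nonnegative rank is below $n$. By part 1, the analytic function $y\mapsto f(F_yP_kF_y^\top)$ equals $f(J)$ near $y=1$. It therefore equals $f(J)$ at $y=0$.

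**Parts 3 and 4.** If $P_k=pp^\top$, take $F=p\mathbf 1^\top$. If row $i$ of $P_k$ is a nonnegative combination of the other rows, let $F$ be the identity with row $i$ replaced by the coefficients of that combination. Column $i$ of this $F$ is zero, so it is not monomial. In both cases $FP_k=P_k$, and the distribution of reports is unchanged. ∎

### A.5 Proof of Proposition 9

Define $f$ as in A.4. Now $f(FP)\le f(P)$ for every positive $P$, and we must show that $f(P_k)=f(JP_k)$.

*Finite mean.* Here $f$ is differentiable at every positive matrix. For a positive $(n-1)\times n$ matrix $R$, set $\beta(R)=f(C_iR)$. The strategies $C_j\Pi$ show that this value does not depend on $i$ and that $f(P)\ge\beta(\Pi P)$, with equality at $P=C_iR$. So $f'(C_iR)[X]=\beta'(R)[\Pi X]$. This vanishes for $X$ supported on row $n$, and hence, by swapping rows, for $X$ supported on row $i$. Thus $\beta$ is a constant $\beta_0$. Since $JP_k$ has equal rows, $f(JP_k)=\beta_0$.

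If $P_k=AB^\top$ with $A,B$ nonnegative of size $n\times(n-1)$, take positive matrices $R\to B^\top$. Then $f(AR)=f(A\Pi C_1R)\le\beta_0$. Lower semicontinuity gives $f(P_k)\le\beta_0$, and hence equality.

*Exponential tail.* Take $v\ne0$ with $v^\top P_k=0$, and construct $F_y$ as in A.4. For $y$ near 1, the last row of $F_yP_k$ is a nonnegative combination of the others. The analytic function $y\mapsto f(F_yP_k)$ equals $\beta_0$ near $y=1$, and hence at $y=0$.

*Bounded.* Here $f$ is a polynomial on the closed simplex, and $f(P)=f(D_\varepsilon P)$ for the filter $D_\varepsilon$ of Theorem 7. Letting $\varepsilon\to0$ shows that $f(P)$ depends only on the first row of the positive matrix $P$. Replacing all other rows by the first gives $f(P)=\beta_0$. ∎
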